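# How Far Can Layer Inflation Go? An Exact Floor for Frequency Attacks on SynthID-Text under High-Entropy Zipf Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The layer inflation attack of Omidi, Dong and Wang weakens the SynthID-Text watermark by resampling each token and favoring rare outcomes. It is an example of a *frequency attack*, which repeats a query, observes which answers coincide, and returns one of them. We ask how much better any such attack can do against non-distortionary tournaments with Bernoulli $g$-values.

We answer this for random next-token distributions with a Zipf tail of exponent $1/\alpha$, where $0<\alpha<1$, modeled by normalized generalized gamma weights. With an infinite vocabulary and Bernoulli(0.5) $g$-values, every frequency attack leaves an expected mean score of at least $3^\alpha/(1+3^\alpha)$, up to an error that does not depend on the number of queries. The error is exponentially small once the entropy exceeds a constant times the tournament depth. Layer inflation attains this floor as its number of layers and then the entropy tend to infinity. In that limit it is an optimal frequency attack, and the mean score is a minimax-optimal test on the text's $g$-values. For finite vocabularies, at fixed depth and growing entropy, we find the order of the query budget at which the floor gives way to complete removal.

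## 1 Introduction

SynthID-Text [1] watermarks a large language model (LLM) by choosing each token through an $m$-layer tournament. The tournament prefers tokens with large pseudorandom $g$-values, and the detector looks for an excess of such values. With Bernoulli(0.5) $g$-values, their average, the *mean score*, is about $1/2$ on unwatermarked text. It approaches $3/4$ on watermarked text of high entropy.

Omidi, Dong and Wang [2] analyzed this detector and proposed the **layer inflation attack**. The attacker samples the next token $2^N$ times and runs $N$ further tournament layers in which the less frequent token wins. It needs neither the key nor a second model. With $N=10$, they report that the average mean score falls from 0.548 to 0.494. They regard the mean score as inherently vulnerable and favor the Bayesian score.

The attack rests on the heuristic that a token seen rarely was probably suppressed by the watermark. However, a token may also be rare because the model made it so. *We show that a power-law tail confounds these two explanations in a way that more queries do not resolve, and we compute how much of the watermark survives.*

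**Theoretical Findings.** Take Bernoulli(0.5) $g$-values and put $\beta=3^\alpha/(1+3^\alpha)$. Findings 1, 2 and 4 concern the random Zipf model of Definition 2, whose parameter $\lambda$ controls the entropy.

1. With an infinite vocabulary, every frequency attack leaves $g$-values that dominate independent Bernoulli($\beta$) variables, up to an error $C^m\lambda^{-1/5}$ per value. This holds for every query budget, although the expected entropy is at most $\log\lambda+O(1)$ (Theorem 1).
2. With an infinite vocabulary, at every entropy and depth, all frequency attacks that return asymptotically rare tokens give the same limiting law of $g$-values. Layer inflation with $N\to\infty$ is one of them. The limiting mean is at least $\beta$, and tends to $\beta$ as $\lambda\to\infty$ (Theorem 2).
3. Among all token distributions with the same tail exponent and vanishing collision probability, none has a higher floor at fixed depth (Theorem 3).
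4. Suppose the tail is cut off after about $n$ tokens, $m$ is fixed, and $\lambda$ and $n/\lambda$ grow. Then the floor survives far fewer than $\lambda(n/\lambda)^{1/\alpha}$ queries per token, and far more remove the watermark (Theorem 4).

**Implications.** In the infinite-vocabulary Zipf model, at fixed depth and text length and in the high-entropy limit:

1. **Layer inflation cannot be improved within its class, and it does not remove the watermark.** For $\alpha=0.8$, the best attack lowers the mean score from 0.750 to 0.707.
2. **The Bayesian score is no more robust than the mean score** against the best frequency attack (Corollary 3).
3. **The best Bernoulli parameter moves above 0.5 under attack**, as measured by the standardized gap in the mean score (Proposition 1).

## 2 Background

### 2.1 Tournament Sampling and Detection

Fix $q\in(0,1)$. Let $p_0=p$ be the next-token distribution on a countable vocabulary. Each token $x$ has independent Bernoulli($q$) values $g(x)=(g_1(x),\dots,g_m(x))$. Layer $\ell$ draws two tokens from $p_{\ell-1}$ and keeps the one with the larger $g_\ell$, breaking ties fairly. Hence

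$$
p_\ell(x)=p_{\ell-1}(x)\,(1+g_\ell(x)-s_\ell),\qquad s_\ell=\sum_x p_{\ell-1}(x)g_\ell(x).
$$

The watermarked model samples from

$$
p_m(x)=p(x)\,W_{g(x)}(s),\qquad W_c(v):=\prod_{\ell=1}^m(1+c_\ell-v_\ell). \tag{1}
$$

A text of $T$ tokens has $g$-values $g_{t,\ell}$ and mean score $\mathrm{MS}=\frac1{mT}\sum_{t,\ell}g_{t,\ell}$. A *detector* is a possibly randomized test based on these values. Its false positive rate (FPR) is computed under independent Bernoulli($q$) values, and its true positive rate (TPR) under watermarked, possibly attacked, text.

A detector is *monotone* if its probability of flagging the text is nondecreasing in every $g_{t,\ell}$. The mean score is monotone. So is the Bayesian score in the form analyzed in [2], with fixed trained collision probabilities.

As in [2], we idealize the hash function: each position has fresh, independent $g$-values. Repeated queries at one position share the same $g$-values.

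### 2.2 Attacks and Token Distributions

**Definition 1 (Frequency attack).** At each position, a $K$-query frequency attack draws $K$ independent samples from $p_m$, observes which of them are equal, and returns one of them, denoted $X$. It may randomize, use anything from earlier positions, and know all parameters of the scheme and of the model family. Its computation is unrestricted, and it need not preserve text quality.

Layer inflation has $K=2^N$. In each of $N$ rounds, adjacent entries of the current list are paired. The entry whose token occurs less often in that list advances, and fair coins break ties.

**Definition 2 (Zipf model).** Let $0<\alpha<1$, $\lambda>0$ and $0\le\eta\le1$. Let $(y_x)$ be a Poisson process on $(0,\infty)$ with intensity

$$
\lambda\,\nu(y)\,dy,\qquad \nu(y)=y^{-1-\alpha}e^{-y}.
$$

In $\mathrm{Zipf}(\alpha,\lambda,\eta)$, the vocabulary consists of the points with $y_x\ge\eta$, and $p(x)\propto y_x$. If there are no such points, we use a single token. Each position uses an independent draw.

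For $\eta=0$ the vocabulary is infinite, and the $i$-th largest probability is asymptotic to a multiple of $i^{-1/\alpha}$. For $\lambda\ge1$ its expected entropy is at most $\log\lambda+O_\alpha(1)$ (Appendix A). This is the normalized generalized gamma process. Mixing it over a gamma-distributed $\lambda$ gives the Pitman–Yor process with positive strength [3, Proposition 21], a standard model of word frequencies [4].

For $\eta>0$ the expected vocabulary size is of order $\lambda\eta^{-\alpha}$.

### 2.3 Preliminaries

Define

$$
\varphi_\alpha(s)=\frac{q(2-s)^\alpha}{q(2-s)^\alpha+(1-q)(1-s)^\alpha},\qquad \beta_\alpha=\varphi_\alpha(q).
$$

We drop the subscript when it is clear. Then $\beta>q$, and $q=1/2$ gives $\beta=3^\alpha/(1+3^\alpha)$.

Probabilities are over the model, the $g$-values, the samples and the attack. Unless stated otherwise, $C$ denotes a constant depending only on $\alpha$ and $q$, which may change between occurrences.

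## 3 Theoretical Analysis

We first bound all frequency attacks, then show that layer inflation meets the bound, and finally examine the role of the tail. The proofs are in the Appendix.

### 3.1 A Floor for All Frequency Attacks

**Theorem 1.** *Let $m,K,T\ge1$, $\lambda\ge1$ and $0\le\eta\le1$. Put*

$$
\tau=\eta\max(1,K/\lambda),\qquad \delta=C^m\big(\lambda^{-1/5}+\tau^{1-\alpha}\big).
$$

*For every $K$-query frequency attack on $\mathrm{Zipf}(\alpha,\lambda,\eta)$, the $g$-values of the attacked text can be coupled with independent Bernoulli($\beta$) variables $\xi_{t,\ell}$ so that*

$$
\mathbb P(g_{t,\ell}<\xi_{t,\ell})\le\delta\qquad\text{for all }t,\ell.
$$

*In particular, for $\eta=0$ the bound does not depend on $K$.*

**Corollary 1.** *Under the same assumptions, $\mathbb E[\mathrm{MS}]\ge\beta-\delta$. The TPR of every monotone detector is at least its TPR on independent Bernoulli($\beta$) values, minus $mT\delta$.*

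Theorem 1 protects all $m$ layers using entropy of order $m$. Constant entropy is enough to keep the watermark detectable.

**Corollary 2.** *There is $\lambda_0=\lambda_0(\alpha,q)$ such that the following holds on $\mathrm{Zipf}(\alpha,\lambda_0,0)$, for every depth, text length and frequency attack. The detector that tests $\frac1T\sum_t g_{t,1}>\frac{q+\beta}2$ has both FPR and $1-\mathrm{TPR}$ at most $e^{-T(\beta-q)^2/8}$.*

**Intuitive Explanation.** At high entropy and $q=1/2$, a layer multiplies tokens with $g=1$ by about 3 relative to the others. Multiplying the points of a process of intensity $y^{-1-\alpha}$ by 3 multiplies its intensity by $3^\alpha$. So at every small watermarked probability, promoted tokens outnumber demoted ones by $3^\alpha$ to 1. This invariance is classical [5, 6].

The difficulty is that the tournament's multipliers depend on all the $g$-values through $s$. An attacker with enough queries can measure probabilities precisely enough for this dependence to matter. We show that the hidden bits of the other tokens mask the bit of each token, simultaneously for all tokens.

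### 3.2 Layer Inflation Attains the Floor

**Theorem 2.** *Fix any $\lambda>0$ and $m\ge1$. Consider a sequence of frequency attacks on $\mathrm{Zipf}(\alpha,\lambda,0)$ for which $p_m(X)\to0$ in probability. Then, for every $c\in\{0,1\}^m$,*

$$
\mathbb P(g(X)=c)\longrightarrow \mathbb E\prod_{\ell=1}^m\varphi(s_\ell)^{c_\ell}\big(1-\varphi(s_\ell)\big)^{1-c_\ell}. \tag{2}
$$

*Layer inflation with $N\to\infty$ is such a sequence. Each coordinate of the limit law has mean at least $\beta$. As $\lambda\to\infty$, the limit law converges to that of $m$ independent Bernoulli($\beta$) variables.*

**Corollary 3.** *Let $\eta=0$, and fix $m$, $T$ and an FPR. Let $P^*$ be the power of the most powerful test of $\mathrm{Bin}(mT,q)$ against $\mathrm{Bin}(mT,\beta)$ at that FPR.*

1. *For $\lambda\ge1$, the mean score test, randomized at its threshold, has TPR at least $P^*-mTC^m\lambda^{-1/5}$ against every frequency attack.*
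2. *Against layer inflation, the largest TPR of any detector at that FPR tends to $P^*$ as $N\to\infty$ and then $\lambda\to\infty$.*

### 3.3 The Role of the Tail

The next theorem applies to an arbitrary token distribution. Here $\|p\|_2^2$ is its collision probability.

**Theorem 3.** *Let $0<\gamma\le1$ and $\sum_xp(x)^\gamma<\infty$. The attack that returns each observed token with probability proportional to the $\gamma$-th power of its count satisfies, for every $\ell$,*

$$
\lim_{K\to\infty}\mathbb E\,g_\ell(X)\le\beta_\gamma+C^m\|p\|_2,
$$

*where $C$ depends only on $q$.*

If the ranked probabilities are $O(i^{-1/\alpha})$, we may let $\gamma\downarrow\alpha$. So at fixed depth and as $\|p\|_2\to0$, no distribution with this tail has a floor above $\beta_\alpha$. If the tail decays faster than every power, we may let $\gamma\downarrow0$, and $\beta_\gamma$ tends to the unwatermarked value $q$. A finite vocabulary of high entropy can therefore protect the mean score only up to some query budget.

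**Theorem 4.** *Fix $m$, and let $\lambda\to\infty$ and $\eta\downarrow0$. Put $K^*=\lambda/\eta$, which is of order $\lambda(n/\lambda)^{1/\alpha}$ when $n$ is the expected vocabulary size.*

1. *If $K/K^*\to0$, every $K$-query frequency attack leaves $\mathbb E[\mathrm{MS}]\ge\beta-o(1)$.*
2. *If $K/K^*\to\infty$, choosing uniformly among the distinct observed tokens makes the law of $g(X)$ converge to the unwatermarked law.*

## 4 Discussions, Limitations and Future Work

**The Bernoulli Parameter under Attack.** The optimality argument for Bernoulli(0.5) in [2] maximizes the gap between the watermarked and unwatermarked means, divided by the unwatermarked standard deviation. At the floor, this quantity is $e(q)=(\beta-q)/\sqrt{q(1-q)}$ per $g$-value.

**Proposition 1.** *For every $\alpha\in(0,1)$, all maximizers of $e(q)$ lie strictly above $1/2$.*

For example, when $\alpha=1/2$ we have $e(1/2)=2-\sqrt3\approx0.268$ and $e(2/3)=\sqrt2/5\approx0.283$.

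**How Much Entropy Is Needed?** Order $m$ is necessary for a mean score bounded away from $q$, even without an attack. Given $p$, the divergence of the law of $g(X)$ from its unwatermarked law is at most the mutual information between $X$ and all the $g$-values, hence at most the entropy of $p$. By superadditivity and Pinsker's inequality, it is at least $2m(\mathbb E[\mathrm{MS}]-q)^2$.

**Limitations and Future Work.**

1. *Real models.* We ran no experiments, and the constant in Theorem 1 gives no useful numerical bound at $m=30$ and realistic entropy. Our results do not conflict with the experiments in [2], which use real models, finite vocabularies and $N=10$.
2. *Other attacks.* Paraphrasing, changing the context, and using a reference model or knowledge of what the tokens mean all fall outside Definition 1.
3. *Low entropy.* Theorem 2 holds at every entropy, but only for attacks that return rare tokens. We do not determine the best attack when a few tokens carry most of the mass. We also do not treat Uniform(0,1) $g$-values.

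## 5 Related Work

**Analyses of tournament sampling.** Formula (1) is due to Dathathri et al. [1]. The closest work to ours is [2], which introduces layer inflation and evaluates it empirically, but does not bound what such attacks can achieve. Chen et al. [7] study how successive layers consume entropy. He et al. [8] show that infinitely deep tournaments attain maximal watermark strength, and [9] gives a geometric rate of convergence in depth. These three results concern the sampler without a resampling attacker.

**Removal attacks.** Known attacks use quality and perturbation oracles [10], averaging over several keys [11], a reference model [12], or the structure of a particular hash table [13]. Theorem 1 limits an attacker who has only repeated samples.

**Uncertainty about the model.** Christ et al. [14] derive unremovability of a weight watermark from the attacker's uncertainty about the original model, and our lower bound follows the same principle. The invariance of power-law Poisson processes under *independent* multiplicative marks comes from spin glass theory [5, 6]. The new step here is Lemma 2, which handles multipliers that depend on the marks themselves, uniformly over the token selected.

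## 6 Conclusion

On high-entropy random Zipf models with an infinite vocabulary, the tail exponent determines how much of SynthID-Text's signal survives frequency attacks. In the limit, layer inflation removes as much as any such attack can, and the mean score is the best test for what remains. With a finite vocabulary, removal becomes possible once the attacker can afford to sample the rarest tokens.

## Appendix A. Prerequisites

We write $A\lesssim B$ for $A\le C^mB$, and $c_0$ for a positive constant that does not depend on $m$, $\lambda$, $\eta$ or $K$.

We keep the whole Poisson process, including the points below $\eta$, and give every point $g$-values. The *class* of $x$ is $g(x)$. The classes $c\in\{0,1\}^m$ form independent Poisson processes with intensities $\lambda\pi_c\nu$, where $\pi_c=q^{|c|}(1-q)^{m-|c|}$.

Let $Y_c$ be the total weight of class $c$, and $Y^\eta_c$ its total weight within the vocabulary. Both have variance at most $\lambda\pi_c$. Put $M_\eta=\int_\eta^\infty y\nu(y)\,dy\ge M_1>0$, so that $\mathbb EY^\eta=\lambda M_\eta\pi$.

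The vector $s$ depends only on the class totals, so we write it as $s(Y^\eta)$. This function is invariant under scaling, and $s(\pi)=(q,\dots,q)$.

**Lemma 1 (Stability).**

(a) *For nonzero nonnegative vectors $u,u'$, we have $\|s(u)-s(u')\|_\infty\le2^m\|u-u'\|_1/\|u\|_1$.*

(b) *Let $v\in[0,1-\rho]^m$, $v'\in[0,1]^m$ and $0<\gamma\le1$. Consider two distributions on the same tokens, proportional to $y_xW_{g(x)}(v)^\gamma$ and $y_xW_{g(x)}(v')^\gamma$, for any summable weights $y_x$. The laws of $K$ samples from them differ by at most $4m\sqrt K\,\|v-v'\|_\infty/\rho$ in total variation.*

*Proof.* (a) The normalized vectors differ by at most $2\|u-u'\|_1/\|u\|_1$ in $\ell^1$. Each layer is a randomized function of two independent samples, so it at most doubles this distance. At most $m-1$ layers precede $s_\ell$.

(b) Put $\varepsilon=4m\|v-v'\|_\infty/\rho$. We may assume $\varepsilon\le1$. The logarithm of each factor of $W$ changes by at most $\varepsilon/(2m)$. After normalization, the log-likelihood ratio is at most $\varepsilon$ in absolute value. The divergence per sample is thus at most $\varepsilon(e^\varepsilon-1)\le2\varepsilon^2$, and Pinsker's inequality applies. ∎

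**Karlin's theorem** [15, 16]. If $\#\{x:p(x)\ge u\}\sim Au^{-\alpha}$ as $u\downarrow0$, with $A>0$ and $0<\alpha<1$, then the number of tokens seen exactly once in $K$ samples is almost surely asymptotic to $\alpha\Gamma(1-\alpha)AK^\alpha$.

**Entropy of the model.** For $\eta=0$, the entropy is $\log\|Y\|_1+\|Y\|_1^{-1}\sum_xy_x\log(1/y_x)$. By Jensen's inequality and the Mecke formula, its mean is at most

$$
\log(\lambda M_0)+\lambda\,\mathbb E\|Y\|_1^{-1}\int_0^1y\log(1/y)\nu(y)\,dy.
$$

For $\lambda\ge1$, the Laplace transform of $\|Y\|_1$ gives $\mathbb E\|Y\|_1^{-1}\le\int_0^\infty e^{-c_0\lambda\min(t,t^\alpha)}dt=O(1/\lambda)$. This proves the bound $\log\lambda+O_\alpha(1)$.

## Appendix B. Proofs for the Floor

### B.1 The Masking Lemma

Fix $\rho\in(0,1)$, and put $a=\rho^m$ and $b=2^m$. Let $\sigma$ be any Borel function of the class totals that takes finitely many values in $[0,1-\rho]^m$. Define

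$$
z_x=y_x\,W_{g(x)}(\sigma(Y)).
$$

All the multipliers lie in $[a,b]$. The $z_x$ are almost surely distinct, and we index tokens by decreasing $z_x$.

Fix a layer $\ell$ and an interval $J$, possibly empty. Let $\mathcal G_\ell$ be the $\sigma$-field generated by:

- the totals $Y$ and all the $z_x$;
- all bits $g_k(x)$ with $k\ne\ell$;
- the bits $g_\ell(x)$ of tokens with $z_x\in J$.

Put $P_x=\mathbb P(g_\ell(x)=1\mid\mathcal G_\ell)$.

Call two classes a *pair* if they differ only in bit $\ell$. Let $w_0<w_1$ be the multipliers of the pair containing $x$. Define $r_x$ by

$$
\frac{r_x}{1-r_x}=\frac q{1-q}\Big(\frac{w_1}{w_0}\Big)^\alpha e^{z_x(1/w_0-1/w_1)}.
$$

Since $w_1/w_0=(2-\sigma_\ell)/(1-\sigma_\ell)$, we have

$$
\varphi(\sigma_\ell)\le r_x\le\varphi(\sigma_\ell)+z_x/a. \tag{3}
$$

Finally, fix $\Lambda>0$ and a box $I=\prod_cI_c$ with sides of length at most $L$. Let $R$ be the event that $Y\in I$ and that every class $c$ satisfies

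$$
\sum_{x:\ g(x)=c,\ z_x\le u,\ z_x\notin J}z_x^2\ \ge\ \Lambda u^{2-\alpha}\qquad\text{for all }0<u\le a. \tag{4}
$$

**Lemma 2 (Masking).** *For every $\zeta>0$,*

$$
\mathbb E\Big[\mathbf 1_R\sup_{x:\ z_x\le\zeta,\ z_x\notin J}|P_x-r_x|\Big]\le C^m\,\zeta L^2\big(\lambda^{-1/2}+\lambda^{-1/\alpha}\big)\big(\Lambda^{-1}+\Lambda^{-2/\alpha}\big).
$$

*Here and in the proof, constants depend only on $\alpha$, $q$ and $\rho$. In particular, they do not depend on $\sigma$.*

*Proof.* **Step 1: Freeze the multipliers.** Fix a value $v$ of $\sigma$. Consider the experiment on the same probability space that always uses the multipliers $W_c(v)$. The event $\{\sigma(Y)=v\}$ is observed in both experiments, and on it the two sets of observations coincide. So their conditional probabilities agree almost surely on this event.

In the frozen experiment, different pairs are independent, so we fix one pair. Its points $z_x$ with $g_\ell(x)=i$ form a Poisson process of intensity $\lambda\pi_c w_i^\alpha z^{-1-\alpha}e^{-z/w_i}$, where $c$ is the corresponding class. Let $\mathcal H$ be generated by the pair's points $z_x$ and by its bits in $J$. By the marking theorem, the remaining bits are independent given $\mathcal H$, with means $r_x$.

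Summing over the pair, put

$$
Z=\sum z_x,\qquad U=\sum z_xg_\ell(x).
$$

The two class totals are $(Z-U)/w_0$ and $U/w_1$, and $Z$ is $\mathcal H$-measurable. Therefore $P_x=\mathbb P(g_\ell(x)=1\mid\mathcal H,U)$ on $\{\sigma(Y)=v\}$.

**Step 2: The sum $U$ has a smooth conditional density.** Let $G\in\mathcal H$ be the event that (4) holds with the sum taken over the whole pair. It contains $R\cap\{\sigma(Y)=v\}$. We work on $G$.

If $z_x\le a$, then $r_x(1-r_x)\ge c_0$. If also $|t|z_x\le1$, then

$$
|1-r_x+r_xe^{itz_x}|=\big(1-4r_x(1-r_x)\sin^2(tz_x/2)\big)^{1/2}\le e^{-c_0t^2z_x^2}.
$$

Apply (4) with $u=\min(a,1/|t|)$. Omitting one token loses at most a factor $e^{c_0}$. So for every $x$ with $z_x\notin J$,

$$
\big|\mathbb E[e^{it(U-z_xg_\ell(x))}\mid\mathcal H]\big|\le e^{c_0}\exp\big(-c_0\Lambda a^2\min(t^2,|t|^\alpha)\big).
$$

By Fourier inversion, $U-z_xg_\ell(x)$ has a conditional density $f_x$ with

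$$
\|f_x'\|_\infty\le D:=C^m(\Lambda^{-1}+\Lambda^{-2/\alpha}).
$$

The conditional density of $U$ is $f=r_xf_x(\cdot-z_x)+(1-r_x)f_x$, which is the same function for every $x$. Bayes' rule gives

$$
|P_x-r_x|=r_x(1-r_x)\frac{|f_x(U-z_x)-f_x(U)|}{f(U)}\le\frac{\zeta D}{f(U)}, \tag{5}
$$

simultaneously for all such $x$ with $z_x\le\zeta$.

**Step 3: Integrate and sum over $v$.** The total of a class satisfies

$$
|\mathbb Ee^{itY_c}|=\exp\Big(-\lambda\pi_c\int(1-\cos ty)\nu(y)\,dy\Big)\le e^{-c_0\lambda\pi_c\min(t^2,|t|^\alpha)}.
$$

Hence $Z$ has a density bounded by $D':=C^m(\lambda^{-1/2}+\lambda^{-1/\alpha})$.

Condition on the totals of the classes outside the pair. Let $A_v\subset\mathbb R^2$ be the set of values of the pair's two totals for which $Y\in I$ and $\sigma(Y)=v$. Integrating first over $U$ given $\mathcal H$ cancels the denominator in (5). Integrating next over $Z$ gives

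$$
\mathbb E\Big[\frac{\mathbf 1_G\,\mathbf 1\{Y\in I,\ \sigma(Y)=v\}}{f(U)}\Big]
\le\mathbb E\,\mathrm{Leb}\Big\{u:\Big(\frac{Z-u}{w_0},\frac u{w_1}\Big)\in A_v\Big\}
\le D'b^2\,\mathrm{Leb}(A_v).
$$

The sets $A_v$ are disjoint and have total area at most $L^2$. Summing over $v$ and over the $2^{m-1}$ pairs bounds the expectation in the lemma by $2^{m-1}\zeta DD'b^2L^2$. ∎

### B.2 Proof of Theorem 1

It suffices to prove that at a single position, for every $\ell$ and every $\psi:\{0,1\}^{\ell-1}\to[0,1]$,

$$
\mathbb E\big[(g_\ell(X)-\beta)\,\psi(g_{<\ell}(X))\big]\ge-\delta. \tag{6}
$$

To see this, order the pairs $(t,\ell)$ lexicographically. Let $\mu_{t,\ell}$ be the conditional mean of $g_{t,\ell}$ given the earlier $g$-values of the text. Given all earlier positions, the attack at position $t$ is a frequency attack on a fresh model. So (6), with $\psi=\mathbf 1\{\mu_{t,\ell}<\beta\}$, gives $\mathbb E(\beta-\mu_{t,\ell})_+\le\delta$. The required coupling uses independent uniform variables $\omega_{t,\ell}$ and sets $g_{t,\ell}=\mathbf 1\{\omega_{t,\ell}\le\mu_{t,\ell}\}$ and $\xi_{t,\ell}=\mathbf 1\{\omega_{t,\ell}\le\beta\}$.

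We may assume $\lambda\ge C_1^m$ and $\tau\le C_1^{-m}$ for a large constant $C_1=C_1(\alpha,q)$, since otherwise $\delta\ge1$ for a suitable $C$. Take $\rho=(1-q)/2$ and $J=[a\eta,b\eta)$.

**Step 1: A typical event.** Let $I$ be the box centered at $\mathbb EY$ with sides $L=2\lambda^{5/8}$. Let $E$ be the event that:

- $Y\in I$;
- $\max_xy_x\le\lambda^{1/20}$ and $\sum_{y_x\ge1}y_x\ge\lambda M_1/2$;
- every class has at least half its expected number of weights in every dyadic interval $(2^{-k-1},2^{-k}]$, $k\ge0$.

These expected numbers are at least $c_0\lambda\pi_c2^{k\alpha}$. Chebyshev's inequality, with a first-moment bound for the maximum, gives $\mathbb P(E^c)\lesssim\lambda^{-1/4}$.

On $E$, the event $R$ holds with $\Lambda=\lambda/C^m$, for every choice of $\sigma$. Indeed, fix $u\le a$. A weight $y_x\le u/b$ has $z_x\le u$. The condition $z_x\in J$ requires $y_x\in[a\eta/b,\,b\eta/a)$, a range that meets $O(m)$ dyadic intervals. So one of the $O(m)$ largest dyadic intervals inside $(0,u/b]$ avoids this range. It contains $\gtrsim\lambda u^{-\alpha}$ tokens of each class, each with $z_x\gtrsim u$. This proves (4).

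**Step 2: Make the multipliers a function of $Y$.** Put $d=\mathbb E(Y-Y^\eta)$. For $u\in I$, the vector $u-d$ is within $\lambda^{5/8}$ of $\lambda M_\eta\pi$ in each coordinate, and so is positive. Define $\sigma(u)$ by rounding each coordinate of $s(u-d)$ down to a multiple of $1/(K\lambda)$. Outside $I$, set $\sigma=(q,\dots,q)$. Lemma 1(a) gives

$$
|\sigma_\ell-q|\lesssim\lambda^{-3/8}, \tag{7}
$$

so $\sigma$ takes values in $[0,1-\rho]^m$.

Let $\hat p(x)\propto z_x\mathbf 1\{y_x\ge\eta\}$. On $E$,

$$
\|s(Y^\eta)-\sigma(Y)\|_\infty\lesssim\frac1{K\lambda}+\frac{\|Y-Y^\eta-d\|_1}\lambda.
$$

Each coordinate of $Y-Y^\eta$ has variance at most $\lambda\eta^{2-\alpha}$. By Lemma 1(b), sampling from $\hat p$ instead of $p_m$ changes the law of $g(X)$ in total variation by

$$
\lesssim\lambda^{-1/4}+\sqrt{K/\lambda}\;\eta^{1-\alpha/2}\le\lambda^{-1/4}+\tau^{1-\alpha}.
$$

From now on the attack samples from $\hat p$.

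**Step 3: The attack rarely finds a token near the cutoff.** Call a vocabulary token *small* if $z_x<b\eta$. We claim that

$$
\mathbb P(E,\ X\text{ is small})\lesssim\lambda^{-1}+\tau^{1-\alpha}. \tag{8}
$$

There is nothing to prove if $\eta=0$. Otherwise, put $\kappa=4\max(1,K/\lambda)/(aM_1)$, so that $\kappa\ge1$ and $\kappa\eta\lesssim\tau$.

Condition on the marked process, and assume $E$. Draw a Poisson number of samples, so that the vocabulary tokens have independent Poisson($\kappa z_x$) counts. The total has mean at least $2\max(K,\lambda)$, so it is below $K$ with probability $O(1/\lambda)$. Otherwise, run the attack on the first $K$ samples.

Given the counts, the order of the samples is uniform. Permuting tokens with equal counts does not change which samples are equal. Thus tokens with equal counts are equally likely to be returned.

Choose a dyadic interval inside $(1/(4b\kappa),1/(b\kappa)]$, and call the tokens with weights in it *reference tokens*. There are $\gtrsim\lambda\kappa^\alpha$ of them, and they satisfy $a/(4b)\le\kappa z_x\le1$. Since $\tau\le C_1^{-m}$, they are in the vocabulary and are not small.

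Let $S_j$ and $N_j$ be the numbers of small and reference tokens with count $j$. They are conditionally independent, with

$$
\mathbb ES_j\le\frac{(\kappa b\eta)^{j-1}}{j!}\,\kappa\sum_{x\text{ small}}z_x,\qquad
\mathbb EN_j\gtrsim\lambda\kappa^\alpha\frac{(a/4b)^j}{j!}.
$$

Since $N_j$ is a sum of independent indicators, $\mathbb E\frac1{1+N_j}=\int_0^1\mathbb Eu^{N_j}du\le1/\mathbb EN_j$. The conditional probability of returning a small token is therefore at most

$$
\sum_{j\ge1}\mathbb E\frac{S_j}{1+N_j}\lesssim\frac{\kappa^{1-\alpha}}\lambda\sum_{x\text{ small}}z_x\ \sum_{j\ge1}\Big(\frac{4b^2\kappa\eta}a\Big)^{j-1}.
$$

The geometric series is at most 2. Also $\sum_{x\text{ small}}z_x\le b\sum_{y_x<b\eta/a}y_x$, whose unconditional mean is $\lesssim\lambda\eta^{1-\alpha}$. This proves (8).

**Step 4: Apply the masking lemma.** The distribution $\hat p$ is $\mathcal G_\ell$-measurable. A token with $z_x\ge b\eta$ is in the vocabulary, and one with $z_x<a\eta$ is not. For $z_x\in J$, the class of $x$ is known, and hence so is $y_x$.

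Consequently $X$ is conditionally independent of the hidden bits given $\mathcal G_\ell$. The left side of (6) therefore equals $\mathbb E[(P_X-\beta)\psi(g_{<\ell}(X))]$.

On $E$, every $z_x$ is at most $\zeta=b\lambda^{1/20}$. Lemma 2 gives

$$
\mathbb E\Big[\mathbf 1_E\sup_{z_x\notin J}|P_x-r_x|\Big]\lesssim\lambda^{1/20}\,\lambda^{5/4}\,\lambda^{-1/2}\,\lambda^{-1}=\lambda^{-1/5}.
$$

By (3) and (7), $r_x\ge\beta-C^m\lambda^{-3/8}$ for every $x$. Together with (8), the bound on $\mathbb P(E^c)$ and the error in Step 2, this proves (6). ∎

### B.3 Proofs of Corollaries 1 and 2

Corollary 1 follows from the coupling by taking expectations and by a union bound.

For Corollary 2, note that a frequency attack on $p_1$ can simulate layers $2,\dots,m$. It uses $2^{m-1}$ samples per simulated query, and draws its own $g$-values for each distinct token it sees. So Theorem 1 with $m=T=1$ and $\eta=0$ applies to $g_1(X)$ at every depth.

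Choose $\lambda_0$ so that $\delta\le(\beta-q)/4$. Then each $g_{t,1}$ has conditional mean at least $\beta-(\beta-q)/4$ given the past. The Azuma–Hoeffding inequality gives both error bounds. ∎

## Appendix C. Proofs for the Attacks

### C.1 Proof of Theorem 2 and Corollary 3

**Step 1: The limit law.** Fix $\varepsilon>0$ and take $J=\varnothing$. Choose a compact box $I\subset(0,\infty)^{2^m}$ with $\mathbb P(Y\in I)\ge1-\varepsilon$. By continuity, $s(I)\subset[0,1-\rho]^m$ for some $\rho>0$.

For every $\sigma$, the sum in (4) is at least $a^2\sum_{g(x)=c,\ y_x\le u/b}y_x^2$. By the strong law for Poisson processes, the ratio of this quantity to $u^{2-\alpha}$ has an almost surely positive infimum over $0<u\le a$. So we can choose $\Lambda$, independently of $\sigma$, with $\mathbb P(R)\ge1-2\varepsilon$. Next choose $\zeta$ so that $\zeta/a$ and the bound in Lemma 2 are both at most $\varepsilon$. None of these choices depends on the attack.

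For a given $K$-query attack, let $\sigma$ be $s$ rounded down to a fine grid on $I$, and zero elsewhere. For a fine enough grid, $|\varphi(\sigma_\ell)-\varphi(s_\ell)|\le\varepsilon$ on $I$. By Lemma 1(b), we may also arrange that sampling from $\hat p\propto z$ instead of $p_m$ costs at most $\varepsilon$ in total variation on $I$.

On $I$ we have $z_x\le(b/a)\|Y\|_1\,p_m(x)$. So $\mathbb P(z_X>\zeta)=O(\varepsilon)$ far enough along the sequence of attacks. As in Step 4 of B.2, Lemma 2 and (3) give, under $\hat p$,

$$
\mathbb E\,\big|\mathbb P(g_\ell(X)=1\mid Y,g_{<\ell}(X))-\varphi(s_\ell)\big|=O(\varepsilon).
$$

Coupling the bits one at a time shows that the law of $g(X)$ is within $O(m\varepsilon)$ of the law in (2). As $\varepsilon$ was arbitrary, (2) follows.

**Step 2: Properties of the limit.** The function $((1-s)/(2-s))^\alpha$ is concave on $[0,1]$, and $\varphi$ is a convex decreasing function of it. So $\varphi$ is convex. Since $g_\ell$ is independent of $p_{\ell-1}$, we have $\mathbb Es_\ell=q$, and Jensen's inequality gives $\mathbb E\varphi(s_\ell)\ge\beta$. As $\lambda\to\infty$, Chebyshev's inequality and Lemma 1(a) give $s_\ell\to q$ in probability.

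**Step 3: Layer inflation returns rare tokens.** Let $S$ be the number of tokens seen exactly once among the $2^N$ samples. By the strong law in each class, $p_m$ almost surely satisfies the hypothesis of Karlin's theorem. Hence $S\to\infty$.

Fix $j$, and split the bracket into $2^j$ equal subtrees. Given the counts, the singletons occupy a uniformly random set of $S$ positions. So every subtree contains a singleton, except with probability at most $2^j(1-2^{-j})^S$.

If one entry of a match has multiplicity one in the current list, then so does the winner, which is therefore unique in the next list. By induction, if every subtree contains a singleton, the $2^j$ subtree winners are distinct. All remaining matches are then ties, and $X$ is uniform among $2^j$ distinct tokens. Thus

$$
\mathbb E\,p_m(X)\le2^{-j}+2^j\,\mathbb E(1-2^{-j})^S.
$$

Letting $N\to\infty$ and then $j\to\infty$ completes the proof of Theorem 2.

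**Step 4: Corollary 3.** By the Neyman–Pearson lemma, the mean score test is most powerful against independent Bernoulli($\beta$) values, with power $P^*$. It is monotone, so Corollary 1 gives the first claim. Layer inflation acts independently at different positions. By Theorem 2, the law of all $mT$ values converges in total variation to the Bernoulli($\beta$) product law, which gives the second claim. ∎

### C.2 Proof of Theorem 3

Fix the $g$-values, and let $n_x$ be the count of $x$. The quantity $\mathbb E|(n_x/K)^\gamma-p_m(x)^\gamma|$ tends to zero. By Jensen's inequality it is at most $2p_m(x)^\gamma$, which is summable. So the attack's output law converges to the law proportional to $p(x)^\gamma W_{g(x)}(s)^\gamma$.

We have $\mathbb E(s_\ell-q)^2\le\mathbb E\|p_{\ell-1}\|_2^2\le4^{\ell-1}\|p\|_2^2$. By Lemma 1(b), replacing $s$ with $(q,\dots,q)$ costs at most $C^m\|p\|_2$ in expectation.

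After this replacement, put $w=(2-q)/(1-q)$. The output has $g_\ell=1$ with probability

$$
\frac{w^\gamma A}{w^\gamma A+1-A},
$$

where $A$ is an average of the bits $g_\ell(x)$ with weights determined by the other layers. This expression is concave in $A$, and $\mathbb EA=q$. Its mean is therefore at most $\beta_\gamma$. ∎

### C.3 Proof of Theorem 4

If $K/K^*\to0$, then $\tau=\max(\eta,K/K^*)\to0$, and Corollary 1 applies.

Suppose $K/K^*\to\infty$. By Chebyshev's inequality and Lemma 1(a), with probability tending to one we have $\|Y^\eta\|_1\le2\lambda M_0$ and $s_\ell\le(1+q)/2$ for all $\ell$. Every vocabulary token then has $p_m(x)\gtrsim\eta/\lambda$, and is missed with probability at most $\exp(-C^{-m}K/K^*)$.

The expected fraction of unseen tokens therefore tends to zero. This fraction is the total variation distance between the attack's output and a uniform vocabulary token. A uniform vocabulary token is independent of the $g$-values, so its $g$-values have the unwatermarked law. ∎

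### C.4 Proof of Proposition 1

Let $u=\log\frac{2-q}{1-q}$, which increases with $q$. Direct substitution gives $e(q)=\sqrt{q(1-q)}/h$, where

$$
h=q+\frac1{e^{\alpha u}-1}=1+\frac1{e^{\alpha u}-1}-\frac1{e^u-1}.
$$

Since $\sinh(\alpha u/2)\le\alpha\sinh(u/2)$,

$$
\frac{dh}{du}=\frac1{4\sinh^2(u/2)}-\frac\alpha{4\sinh^2(\alpha u/2)}<0.
$$

Hence $e'(q)>0$ on $(0,1/2]$. Since $h\ge q$, we also have $e(q)\to0$ as $q\to1$. So the maximum is attained, and only at points of $(1/2,1)$. ∎
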